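# THE COMPLEXITY OF ROBUST SIMULATION WITH AN AMBIGUOUS COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust simulation judges a policy by its worst expected cost over a set of multivariate normal input distributions. We study the cost of finding the global worst case when the covariance matrix of $d$ inputs is ambiguous. The output lies in $[0,1]$, and the ambiguity sets are convex, with polynomially bounded means and eigenvalue ratios. Exhaustive search then takes time $\exp(O(d^2\log d))$. Let $\delta\le 1/2$, $A\ge2$ and $\delta^A\ge e^{-d}$. If the worst case is at least $\delta$, our algorithm finds a distribution with expected output at least $\delta^A$ in time $\exp(O(d^2\log^5 d/A))$. Assuming that 3SAT has no randomized $\exp(n^{1-\eta})$-time algorithm for any $\eta>0$, we prove that the exponent $d^2/A$ is optimal up to arbitrarily small powers of $d$. Under the same assumption and in the same sense, exhaustive search is optimal for approximating a worst-case rare-event probability within a constant factor over a matrix interval $d^{-C}I\preccurlyeq\Sigma\preccurlyeq I$.

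## 1 INTRODUCTION

Simulation models of climate policy depend on many uncertain parameters, and the correlations among them are often unknown. Hu, Cao, and Hong (2010) proposed to treat the parameters as multivariate normal, to let the mean vector and covariance matrix range over ambiguity sets, and to report the worst expected outcome. They reuse one batch of runs through a change of measure and solve a sequence of quadratic and maxdet programs. Their guarantee concerns stationary points of a sample-average problem. A stationary point may understate the worst case, so it cannot show that a catastrophe stays unlikely under every admissible covariance matrix.

Later work on robust simulation gives local guarantees for nonparametric sets (Ghosh and Lam 2019) and upper and lower bounds for parametric ones (Shi, Hu, and Zhong 2024). Global convergence of Gaussian sampling methods is known under assumptions on the landscape (Yi et al. 2026). Several related learning problems can be solved globally by searching a low-dimensional subspace (Diakonikolas et al. 2023, Arulandu et al. 2026). On the negative side, quadratic optimization over matrices of bounded norm is NP-hard to approximate (Briët, Regev, and Saket 2017). That reduction places its gadgets along the diagonal, so a matrix of order $d$ carries $O(d)$ variables and no bound beyond $\exp(O(d))$ follows.

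A large gap remains. For bounded outputs and polynomially conditioned sets, $\exp(O(d\log d))$ runs determine the objective to high accuracy, but searching all covariance matrices takes time $\exp(O(d^2\log d))$. We ask whether this search can be avoided, and what can be guaranteed with less computation.

Our first result is an algorithm for every convex ambiguity set of this kind. If some admissible distribution gives an event probability $\delta\le1/2$, the algorithm finds one that gives it probability at least $\delta^A$, in time $\exp(O(d^2\log^5d/A))$. Here $A\ge2$ is arbitrary, subject to $\delta^A\ge e^{-d}$. Nothing is assumed about the model beyond a bounded output.

Our lower bounds assume that 3SAT needs nearly exponential time (Assumption 1), and they use eigenvalue ratios that are a large power of $d$. First, the exponent $d^2/A$ is essentially optimal along the whole trade-off. This holds already for a matrix interval in which the distribution of half of the inputs is known. Second, for the plain matrix interval of Hu, Cao, and Hong, constant-factor approximation of a rare-event probability is essentially as hard as exhaustive search. For that set, no algorithm running in time $\exp(O(d\log d))$ achieves even a factor $\exp(d^{0.99})$. Thus optimization can cost far more than simulation.

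Quadratic exponents and approximation trade-offs of this kind are known for dense constraint satisfaction (Aaronson, Impagliazzo, and Moshkovitz 2014, Manurangsi and Raghavendra 2017). Our algorithm shares the idea of exhaustive sampling with Arora, Karger, and Karpinski (1999), and it uses log-determinant projections as in Kulis, Sustik, and Dhillon (2009). Our reduction stores almost $d^2$ Boolean variables in one covariance matrix. It combines Strassen's (1987) extraction of independent products from a matrix product with Freivalds' (1979) check. The main new steps are Lemma 2, which produces a direction of large progress, and Lemma 4, which shows that correlations cannot defeat the check.

Section 2 sets up the problem. Section 3 develops the algorithm. Section 4 proves the lower bounds and discusses their limits.

## 2 PROBLEM FORMULATION

### 2.1 Basic Formulation

Let $c:\Re^d\to[0,1]$ be a measurable simulation output, for instance the indicator of a catastrophe. Write $g(\mu,\Sigma)=\mathrm E[c(\xi)]$ for $\xi\sim N(\mu,\Sigma)$. We consider

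$$g^*=\max_{(\mu,\Sigma)\in\mathscr M\times\mathscr S} g(\mu,\Sigma), \tag{1}$$

where $\mathscr M$ and $\mathscr S$ are compact and convex. We take $d\ge2$, rescale, and choose $\kappa\ge3$ so that all admissible pairs satisfy

$$|\mu|\le\kappa,\qquad \kappa^{-1}I\preccurlyeq\Sigma\preccurlyeq I. \tag{2}$$

Each of the following counts as one step: a simulation run, an arithmetic operation, a random draw, and a projection or maxdet program over $\mathscr M$ or $\mathscr S$. For sets given by linear matrix inequalities, these programs are standard convex programs.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the Euclidean or trace inner product. In Sections 2 and 3, "poly" means $(d\kappa)^{O(1)}$.

### 2.2 The Ambiguity Sets

The algorithm handles all sets satisfying (2). After scaling, these include the four sets of Hu, Cao, and Hong (2010). The lower bounds use $\mathscr M=\{0\}$ and one of

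$$\mathscr S_1=\{\Sigma:\kappa^{-1}I\preccurlyeq\Sigma\preccurlyeq I\},\qquad \mathscr S_0=\{\Sigma\in\mathscr S_1:\Sigma_{[d/2]}=\tfrac12I\},$$

where $\Sigma_{[d/2]}$ is the leading principal submatrix of order $d/2$. The set $\mathscr S_1$ is their matrix interval. In $\mathscr S_0$, the distribution of the first half of the inputs is also known. Both sets depend only on $d$ and $\kappa$.

### 2.3 A Single Batch of Runs

**Lemma 1.** *There is an absolute constant $b$ such that the following hold for pairs $\theta=(\mu,\Sigma)$ satisfying (2).*

*(a) If $\theta$ and $\theta'$ are within Euclidean distance $(d\kappa)^{-b}$, then $|g(\theta')-g(\theta)|\le(g(\theta)+e^{-d})/100$.*

*(b) One batch of $(d\kappa)^{O(d)}$ runs yields a piecewise constant $\bar c:\Re^d\to[0,1]$ whose expectation $\bar g$ satisfies $|\bar g(\theta)-g(\theta)|\le(g(\theta)+e^{-d})/100$ for all $\theta$, with probability at least $0.99$.*

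*Proof.* Every distribution in (2) has mass at most $e^{-d}/300$ outside a fixed cube of side poly. On this cube, the log-density is poly-Lipschitz in $(\xi,\mu,\Sigma)$. This gives (a).

For (b), cut the cube into $(d\kappa)^{O(d)}$ cells, on each of which every density varies by a factor of at most $1.001$. Run the model at $e^{2d}\cdot$poly uniform points in each cell. Let $\bar c$ be the sample mean on each cell and zero outside the cube. By Hoeffding's inequality, with probability $0.99$ all sample means are within $e^{-d}/300$ of the cell averages. The bound follows. ∎

Exhaustive search projects a fine grid onto $\mathscr M\times\mathscr S$ and estimates $\bar g$ to within $e^{-d}/100$ at each of the resulting $(d\kappa)^{O(d^2)}$ points. If $g^*\ge e^{-d}$, Lemma 1 shows that the best point has $g\ge0.9g^*$.

## 3 SOLUTION METHOD

### 3.1 A Direction of Progress

Fix $0<\delta\le1/2$ and $A\ge12$ with $\delta^A\ge e^{-d}$. Put

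$$t=\log(1/\delta),\quad T=At\le d,\quad q=12/A,\quad J=\lceil(b+1)\log_2(d\kappa)\rceil,\quad\beta=1/(4J).$$

For a current pair $(\mu,\Sigma)$, let $W(y)=\max\{\bar c(\mu+\Sigma^{1/2}y),e^{-T}\}$. Given a scale $s>0$ and a point $y$, let $\nu$ be the standard normal law of $Z$ reweighted by $W(y+\sqrt sZ)$. Denote its mean by $m$ and its covariance matrix by $V$, and define

$$G(s,y)=(V-I)\big(I+\beta(V-I)\big)^{-1}+q\,mm^{\top}. \tag{3}$$

If the current covariance matrix is poor, one of these matrices points toward a good one.

**Lemma 2.** *Every $G=G(s,y)$ satisfies $\|G\|\le30Jt$ and $\|G\|_F^2\le190JtT$. Suppose also that $\Sigma,\Sigma^*\in\mathscr S$ satisfy $\bar g(\mu,\Sigma^*)\ge\delta/2$ and $\bar g(\mu,\Sigma)\le2\delta^A$. Put $P=\Sigma^{-1/2}\Sigma^*\Sigma^{-1/2}$. Then there are $s\in\{2^{-1},\dots,2^{-J}\}$ and $y$ with $|y|\le\mathrm{poly}$ such that*

$$\langle P-I,G(s,y)\rangle\ge T/(3J).$$

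*Proof.* The density of $\nu$ relative to $N(0,I)$ is at most $e^T$, so its relative entropy is at most $T$. A normal law maximizes entropy for a given covariance matrix. Hence

$$|m|^2+\mathbf{tr}(V-I-\log V)\le2T. \tag{4}$$

For $x>-1$, the number $r=x/(1+\beta x)$ satisfies $|r|\le4J$ and $r^2\le16J(x-\log(1+x))$. Indeed, for $x\le1$ we have $r^2\le4x^2$ and $x-\log(1+x)\ge x^2/4$. For $x>1$ we have $r^2\le4Jx$ and $x-\log(1+x)\ge x/4$.

The first term of (3) therefore has operator norm at most $4J$ and squared Frobenius norm at most $32JT$. Both norms of the second term are at most $2qT=24t$. The two norm bounds follow from $\log2\le t\le T/12$.

*Choosing the scale.* Let $h_s(y)=\mathrm E\,W(y+\sqrt sZ)$. For $0\le j\le J$, put

$$s_j=2^{-j},\qquad Y_j\sim N(0,(1-s_j)P),\qquad a_j=q^{-1}\log\mathrm E\,h_{s_j}(Y_j)^q .$$

Then $a_0\le\log(3e^{-T})\le-3T/4$. Since $h^q\ge h$ on $[0,1]$, Lemma 1(a) applied to $\bar c$ gives

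$$e^{qa_J}\ge\bar g\big(\mu,(1-s_J)\Sigma^*+s_J\Sigma\big)\ge\delta/4\ge e^{-3t}.$$

Thus $a_J\ge-T/4$, and some $j\ge1$ has $a_j-a_{j-1}\ge T/(2J)$. Put $s=s_j$. For $0\le u\le1$, let

$$X_u\sim N\big(0,\,(1-2s)P+sI+us(P-I)\big).$$

Jensen's inequality gives $h_{2s}(y)^q\ge\mathrm E\,h_s(y+\sqrt sZ)^q$. With $\ell=\log h_s$, we obtain

$$q^{-1}\log\mathrm E\,e^{q\ell(X_1)}-q^{-1}\log\mathrm E\,e^{q\ell(X_0)}\ge T/(2J). \tag{5}$$

*Choosing the point.* Differentiating the normal kernel gives $\nabla\ell=m/\sqrt s$ and $\nabla^2\ell=(V-I)/s$. Consider the Moreau envelope

$$f(x)=\min_y\Big\{\ell(y)+\frac{|x-y|^2}{2\beta s}\Big\}.$$

Because $\nabla^2\ell\succcurlyeq-I/s$, the minimand is strongly convex. Its minimizer $y=y(x)$ is smooth in $x$ and solves $x=y+\beta s\nabla\ell(y)$. It follows that

$$\nabla f(x)=\nabla\ell(y),\qquad s\big(\nabla^2f+q\nabla f\nabla f^{\top}\big)(x)=G(s,y).$$

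By (4), $\ell$ is $\sqrt{2T/s}$-Lipschitz, so $\ell-\beta T\le f\le\ell$. Hence (5) holds with $f$ in place of $\ell$ and with $T/(4J)$ on the right. The heat equation gives

$$\frac{d}{du}\,q^{-1}\log\mathrm E\,e^{qf(X_u)}=\frac{\mathrm E\big[e^{qf(X_u)}\langle P-I,G(s,y(X_u))\rangle\big]}{2\,\mathrm E\,e^{qf(X_u)}}.$$

For some $u$, the weighted average of $\langle P-I,G\rangle$ is therefore at least $T/(2J)$.

The normalized weights are at most $e^d$, because $-T\le f\le0$. Also $\mathrm{Cov}(X_u)\preccurlyeq\kappa I$ and $|\langle P-I,G\rangle|\le\mathrm{poly}$. So points outside a ball of radius poly contribute less than $T/(6J)$ to the average. Some $x$ inside the ball then gives at least $T/(3J)$. Finally, $|y(x)-x|\le\sqrt{2T}$. ∎

### 3.2 Branching Maxdet Programs

We measure progress by

$$\mathcal D(\Sigma,\Pi)=\mathbf{tr}(\Pi^{-1}\Sigma)-\log\det(\Pi^{-1}\Sigma)-d\ \ge0 .$$

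This is the Bregman divergence of $-\log\det$, and it is invariant under simultaneous congruence. Let $\mathrm{proj}(\Pi)$ minimize $\mathcal D(\cdot,\Pi)$ over $\mathscr S$. This is a maxdet program, and its optimality condition gives the Pythagorean inequality

$$\mathcal D(\Sigma^*,\mathrm{proj}(\Pi))\le\mathcal D(\Sigma^*,\Pi)\qquad\text{for all }\Sigma^*\in\mathscr S. \tag{6}$$

The pair $(s,y)$ in Lemma 2 is unknown, but it has only $d+1$ coordinates, so we can try all values on a grid. Put $\tau=1/(1600J^2t)$ and $k_{\max}=\lceil12800J^3d\log\kappa/A\rceil+1$.

**Algorithm BMP**

**Step 0.** Build $\bar c$. For each $\mu$ in a $(d\kappa)^{-b}$-net of $\mathscr M$, create a root node $(\mu,\mathrm{proj}(I))$.

**Step 1.** Take each node $(\mu,\Sigma)$ of depth less than $k_{\max}$. For every scale $s$ of Lemma 2, and every $y$ on a grid of mesh $1/\mathrm{poly}$ in the ball of that lemma, compute a Monte Carlo estimate $\hat G$ of $G(s,y)$. Discard it if $\|\hat G\|>31Jt$.

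**Step 2.** For each remaining $\hat G$, let $\Pi=\Sigma^{1/2}(I-\tau\hat G)^{-1}\Sigma^{1/2}$ and create the child $(\mu,\mathrm{proj}(\Pi))$.

**Step 3.** Once the trees are complete, estimate $\bar g$ to within $e^{-d}/100$ at every node, and return the node with the largest estimate.

For $2\le A<12$, use exhaustive search instead.

**Theorem 1.** *Let $c$ take values in $[0,1]$, and let $\mathscr M,\mathscr S$ be compact convex sets satisfying (2). Let $0<\delta\le1/2$, $A\ge2$ and $\delta^A\ge e^{-d}$. If $g^*\ge\delta$, then with probability at least $0.9$ Algorithm BMP returns a pair in $\mathscr M\times\mathscr S$ with $g\ge\delta^A$. It uses one batch of $(d\kappa)^{O(d)}$ runs and $\exp(O(d^2\log^5(d\kappa)/A))$ steps.*

*Proof.* If $A<12$, exhaustive search suffices because $0.9\delta\ge\delta^A$. Assume $A\ge12$, and let $\Sigma^*$ be the covariance matrix of a maximizer in (1). By Lemma 1, some $\mu$ in the net has $\bar g(\mu,\Sigma^*)\ge\delta/2$. By (6), the divergence at its root is at most $\mathcal D(\Sigma^*,I)\le d\log\kappa$.

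Consider a node $(\mu,\Sigma)$ of this tree with $\bar g\le2\delta^A$. The derivatives of $m$ and $V$ in $y$ are $s^{-1/2}$ times polynomials in the moments of $\nu$ of order at most three. These moments are at most poly, because the relative density of $\nu$ is at most $e^d$. So $G$ is poly-Lipschitz in $y$. Since $e^{-d}\le W\le1$, a sample of size $e^{2d}\cdot$poly estimates $G$ with error and failure probability $1/\mathrm{poly}$. These samples use $\bar c$ and require no new runs.

By Lemma 2, except with probability $0.01/k_{\max}$, some child is therefore built from a matrix $\hat G$ with

$$\langle P-I,\hat G\rangle\ge T/(4J),\qquad\|\hat G\|\le31Jt,\qquad\|\hat G\|_F^2\le200JtT.$$

Using $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, we find

$$\begin{aligned}\mathcal D(\Sigma^*,\Sigma)-\mathcal D(\Sigma^*,\Pi)&=\tau\langle P,\hat G\rangle+\log\det(I-\tau\hat G)\\&\ge\tau\langle P-I,\hat G\rangle-\tau^2\|\hat G\|_F^2\ \ge\ \frac{\tau T}{8J}=\frac{A}{12800J^3}.\end{aligned}$$

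By (6), projection preserves this decrease. It cannot occur $k_{\max}$ times in succession, so some node has $\bar g>2\delta^A$. By Lemma 1(b), the node returned in Step 3 then has $g\ge\delta^A$. A sample of size $e^{2d}\cdot$poly per node makes all estimates in Step 3 accurate with probability $0.99$.

There are $(d\kappa)^{O(d)}$ roots, and each node has $(d\kappa)^{O(d)}$ children. The total work is $(d\kappa)^{O(dk_{\max})}$. Since $A\le d/\log2$, this is the stated bound. ∎

Take $\delta=1/2$, $A=d^a$ with $0<a<1$, and $\kappa$ polynomial in $d$. Theorem 1 then distinguishes $g^*\ge1/2$ from $g^*\le\exp(-d^a)$ in time $\exp(d^{2-a+o(1)})$. We next prove a matching conditional lower bound.

## 4 HARDNESS OF THE WORST-CASE COVARIANCE MATRIX

**Assumption 1.** *For no $\eta>0$ does a randomized algorithm decide 3SAT on $n$ clauses in time $\exp(O(n^{1-\eta}))$.*

This assumption is weaker than the randomized exponential time hypothesis, which we do not use. See MIT Hardness Group et al. (2026) for lower bounds on this scale.

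A *quadratic event* is an explicitly given conjunction of $d^{O(1)}$ quadratic inequalities in $\xi$. Throughout this section, $c$ is the indicator of such an event and $\mathscr M=\{0\}$. The algorithm may read the inequalities, so nothing is hidden inside the model.

**Theorem 2.** *Suppose that Assumption 1 holds. For every $0<a<1$ and $\eta>0$ there is $C$ such that, for $\kappa=d^C$ and $\mathscr S=\mathscr S_0$, no algorithm with running time $\exp(O(d^{2-a-\eta}))$ distinguishes quadratic events with $g^*\ge0.9$ from those with $g^*\le\exp(-d^a)$.*

**Theorem 3.** *Suppose that Assumption 1 holds. For every $0<a<1$ and $\eta>0$ there is $C$ such that the following hold for quadratic events, with $\kappa=d^C$ and $\mathscr S=\mathscr S_1$.*

*(a) Given $v\ge e^{-d}$, no algorithm with running time $\exp(O(d^{2-a-\eta}))$ distinguishes $g^*\ge v$ from $g^*\le v\exp(-d^a)$.*

*(b) No algorithm with running time $\exp(O(d^{3/2-\eta}))$ distinguishes $g^*\ge0.9$ from $g^*\le0.1$.*

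We use three published results.

- **Gap formulas** (Dinur 2007, Papadimitriou and Yannakakis 1991). A 3SAT formula of size $n_0$ can be converted in polynomial time into one with $n=n_0\log^{O(1)}n_0$ clauses, in which each variable occurs $O(1)$ times. Satisfiability is preserved. If the original formula is unsatisfiable, every assignment violates $\Omega(n)$ of the new clauses.
- **Routing** (Beneš 1965). Every permutation of $\{0,1\}^r$ is a product of $2r-1$ permutations, each of which exchanges some pairs of strings that differ only in one fixed bit. The factors can be computed in time $2^{O(r)}$.
- **Anticoncentration** (Carbery and Wright 2001). A nonzero polynomial $Q$ of degree at most two in normal variables satisfies $\Pr\{|Q|\le\varepsilon(\mathrm EQ^2)^{1/2}\}=O(\sqrt\varepsilon)$.

Fix $0<\alpha<1$ and a positive integer $k$. From now on, constants may depend on $\alpha$ and $k$, the number $n$ is large, and "poly" means $n^{O(1)}$.

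### 4.1 From Formulas to Matrix Equations

A *block system* has $B$ blocks, each containing $L$ unknown real matrices of order $p$. An equation inside a block has one of the forms

$$Z=Z_0\ \text{(a constant)},\qquad Z=X_1+\dots+X_r,\qquad Z=XY.$$

A *link* is an equation $X=Y$ between unknowns of two different blocks. An equation holds *to accuracy $\gamma$* if its two sides differ in norm by at most $\gamma$. For a product we allow a difference of $\gamma(1+\|Y\|)$.

**Lemma 3.** *From a gap formula with $n$ clauses, one can construct in polynomial time a block system with $B=\Theta(n^{1-\alpha})$, $p=\Theta(n^{\alpha/2})$ and $L\le n^{4/k}$. For some $\gamma=1/\mathrm{poly}$ and $B_0=\Theta(B/\log n)$, it has the following properties.*

*(a) If the formula is satisfiable, the system has an exact solution whose matrices have norm at most poly.*

*(b) Otherwise, after fewer than $B_0$ blocks and all equations involving them are removed, the remaining equations cannot all hold to accuracy $\gamma$.*

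*Proof.* Choose powers of two $m$ and $B$ with $m^{2k}=\Theta(n^\alpha)$ and $3n\le N:=Bm^{2k}=O(n)$.

*Vector equations.* Index both the variables and the clauses by positions in a vector of length $N$. Let one unknown 0/1 vector hold the assignment. For $i=1,2,3$, consider the vector listing the value of the $i$th variable of each clause. It is a sum of $O(1)$ permuted copies of the assignment, each multiplied entrywise by a constant 0/1 mask.

Route each permutation. One routing step has the form

$$f\mapsto\sigma\circ f+(1-\sigma)\circ f^{\rm flip}.$$

Here $\circ$ is the entrywise product, $\sigma$ is a constant mask, and $f^{\rm flip}$ is $f$ with one bit of the position flipped. Negations are expressed by equations $f+f'=1$ and masks. A clause is enforced by requiring the product of its three negated literals to vanish.

This gives $O(\log n)$ equations in 0/1 vectors, each of which is a constant, a sum of two vectors, an entrywise product or a flip. A satisfying assignment solves them.

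Conversely, suppose that 0/1 vectors satisfy every scalar equation that involves only positions outside a set $F$. Then every clause whose three routes avoid $F$ is satisfied. In each layer, $O(1)$ routes visit any given position. So only $O(|F|\log n)$ clauses can be violated.

*Matrix equations.* Cut each vector into $B$ pieces according to the leading bits of the position. Write each piece as a matrix indexed by $U\times U$, where $U=\{0,\dots,m-1\}^k$. Pad it with zeros to the index set $U'\times U'$, where $U'=\{0,\dots,2m-1\}^k$, so that $p=(2m)^k$. Call these the *data matrices*. A flip becomes either a link or a multiplication by a permutation matrix.

To express entrywise products, we use a tensor power of Strassen's (1987) construction, made exact by interpolation as in Bini (1980). Let $H=4km^2$, and let $\omega$ be a primitive $H$th root of unity. Read entries with an index outside $U$ as zero. Then

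$$X_{il}Y_{il}=\frac1H\sum_{h=0}^{H-1}\omega^{2h\langle i,l\rangle}\sum_{j\in U'}\Big[\omega^{h|i-j|^2}X_{i,j-i}\Big]\Big[\omega^{h(|l|^2-2\langle j,l\rangle)}Y_{j-l,l}\Big]. \tag{7}$$

Indeed, the exponents add up to $h|i+l-j|^2$, and $|i+l-j|^2<H$ for $i,l\in U$. So only $j=i+l$ survives the average over $h$.

The inner sum in (7) is a matrix product. The two brackets and the outer phase are linear maps on matrices, and each is the $k$th tensor power of a linear map on matrices of order $2m$. The latter map is a sum of at most $(2m)^4$ maps $X\mapsto EXE'$. We apply it to one tensor factor at a time and represent complex matrices by pairs of real ones. Then (7) becomes a program of $O(m^6)$ equations of the allowed forms, with bounded depth.

Use this program for every entrywise product. For every data matrix $X$, also impose $X=X\circ X$ and $X=E_UXE_U$, where $E_U$ is the coordinate projection onto $U$. Now $L=O(m^6\log n)\le n^{4/k}$, and (a) holds.

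*Stability.* Suppose that the remaining equations hold to accuracy $\gamma$. Consider one copy of the program in a remaining block. Let $M$ be one plus the largest absolute entry of its arguments. Every intermediate matrix has formal degree $e\le2$ in the arguments. By induction on the depth, it has norm at most $\mathrm{poly}\cdot M^e$ and lies within $\gamma\cdot\mathrm{poly}\cdot M^e$ of its exact value.

For sufficiently small $\gamma=1/\mathrm{poly}$, the two extra equations for a data matrix $X$ therefore give

$$|X_{il}^2-X_{il}|\le10^{-4}M^2\ \text{ on }U\times U,\qquad|X_{il}|\le10^{-4}M\ \text{ elsewhere}.$$

Applying these bounds to the largest entry shows that $M\le3$. Hence every entry is within $0.01$ of 0 or 1.

After rounding, all scalar vector equations involving only remaining blocks hold exactly. The positions in the removed blocks form a set $F$ as above. If the formula is unsatisfiable, then $|F|=\Omega(N/\log n)$, which proves (b). ∎

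### 4.2 From Matrix Equations to an Event

Give each block four *probe* vectors $u_1,u_2,v_1,v_2\in\Re^p$. Give each unknown $X$ four *response* vectors $r_1^X,r_2^X,l_1^X,l_2^X\in\Re^p$. Their intended values are $r_i^X=Xu_i$ and $l_j^X=X^{\top}v_j$.

Let $w\in\Re^D$ list all responses, where $D=4pLB$. Let $x\in\Re^D$ list all probes, padded with unused coordinates. Put $d=2D$.

The *tests* are the following quadratic forms. For every unknown $X$, take

$$\langle l_j^X,u_i\rangle-\langle v_j,r_i^X\rangle,\qquad i,j\in\{1,2\}. \tag{8}$$

For the three kinds of equations inside a block, take respectively

$$\langle v_1,r_1^Z-Z_0u_1\rangle,\qquad\Big\langle v_1,r_1^Z-\sum_i r_1^{X_i}\Big\rangle,\qquad\langle v_1,r_1^Z\rangle-\langle l_1^X,r_1^Y\rangle. \tag{9}$$

For a link $X=Y$, take $\langle l_1^Y,u_1\rangle-\langle v_1',r_1^X\rangle$. Here $u_1$ belongs to the block of $X$, and $v_1'$ to the block of $Y$.

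An exact solution defines a linear map $w=K_0x$ on whose graph all tests vanish. Choose $\Lambda=\mathrm{poly}$, at least $d^2$, so that the solution in Lemma 3(a), when it exists, has $\|K_0\|\le\Lambda/d^2$. Then choose a sufficiently small $\zeta=1/\mathrm{poly}$ with $\zeta\le 1/d$, and define

$$\mathcal E=\{|x|\le\Lambda,\ |w|\le\Lambda,\ |Q(x,w)|\le\zeta^3\text{ for every test }Q\}.$$

An arbitrary covariance matrix may correlate a response with the probes of every block, so the tests need not fail independently. We handle this with a submatrix of maximal volume, a device from low-rank approximation (Goreinov and Tyrtyshnikov 2001).

**Lemma 4.** *Suppose that the formula is unsatisfiable. Let $(x,w)$ be any centered normal vector with $x\sim N(0,\sigma^2I)$ and $1/2\le\sigma^2\le2$. Then $\Pr(\mathcal E)\le\zeta^{B_0/80}$.*

*Proof.* Rescaling changes $\Lambda$ and the tolerance $\zeta^3$ by factors of at most two, which the estimates below absorb. So take $\sigma=1$. Write $w=Ky$, where $y=(x,z)$ is standard normal in $\Re^d$. The coordinates of $z$ and the padding coordinates belong to no block.

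Call a square submatrix $K_{R,S}$ *admissible* if its rows lie in distinct blocks and none of its columns lies in any of those blocks. Choose one that maximizes $|\det K_{R,S}|/\zeta^\rho$, where $\rho=|R|$. The empty submatrix is allowed, so $|\det K_{R,S}|\ge\zeta^\rho$.

*Case 1: $\rho\ge B_0/40$.* For each row in $R$, choose a test (8) containing that response coordinate, and mark the probe coordinate that multiplies it. Given the coordinates of $y$ outside $S$, these $\rho$ tests are affine in $y_S$. Let $\Gamma$ be the determinant of their linear part. They all pass with conditional probability at most

$$\min\{1,\zeta^{3\rho}/|\Gamma|\}\le(\zeta^{3\rho}/|\Gamma|)^{1/2}.$$

The tests use disjoint sets of probes. Thus $\Gamma$ is affine in each marked coordinate, and the product of all marked coordinates has coefficient $\pm\det K_{R,S}$. A standard normal scalar $Z$ satisfies $\mathrm E|Z+e|^{-1/2}\le2$ for every real $e$. Integrating the marked coordinates one at a time gives $\mathrm E|\Gamma|^{-1/2}\le2^\rho\zeta^{-\rho/2}$. Therefore

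$$\Pr(\mathcal E)\le(2\zeta)^\rho\le\zeta^{B_0/80}.$$

*Case 2: $\rho<B_0/40$.* Delete the at most $2\rho$ blocks that meet $R$ or $S$. For a response coordinate $i$ in a surviving block, eliminating $y_S$ gives

$$w_i=K_{i,S}K_{R,S}^{-1}w_R+\sum_{j\notin S}K'_{ij}y_j,\qquad|K'_{ij}|=\frac{|\det K_{R\cup\{i\},S\cup\{j\}}|}{|\det K_{R,S}|}. \tag{10}$$

Suppose that $j$ belongs neither to the block of $i$ nor to a deleted block. Then the enlarged submatrix is admissible, and maximality gives $|K'_{ij}|\le\zeta$.

Discard the event $|z|>\Lambda$, which has probability at most $e^{-d^2}$. Given $y$ outside $S$, the vector $w_R$ has density at most $\zeta^{-\rho}$. On $\mathcal E$ it lies in $[-\Lambda,\Lambda]^\rho$. At the cost of a factor $(2\Lambda/\zeta)^\rho\le\zeta^{-2\rho}$, we may therefore fix $w_R$ and treat the coordinates of $y$ outside $S$ as independent standard normals. Among these coordinates, condition also on those in deleted blocks.

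By (10), each surviving response is now within $\zeta\cdot$poly of an affine function of the probes in its own block. Substitute these affine functions into the tests that involve only surviving blocks. On $\mathcal E$, each resulting polynomial has absolute value at most $\zeta\cdot$poly, where the poly factor does not depend on $\zeta$.

Call such a polynomial *bad* if some product of two distinct probe coordinates has a coefficient of absolute value at least $\gamma'=\gamma/(10p^2)$. Its root mean square is then at least $\gamma'$. By anticoncentration and the choice of $\zeta$, it meets the above bound with probability at most $\zeta^{1/4}$.

Choose a maximal family of bad tests on pairwise disjoint sets of blocks, and let $\rho'$ be its size. These polynomials are independent. Hence

$$\Pr(\mathcal E)\le\zeta^{\rho'/4-2\rho}+e^{-d^2}. \tag{11}$$

Remove the at most $2\rho'$ blocks of this family as well. No remaining test is bad. For each remaining unknown $X$, write its affine responses as

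$$r_1^X=Xu_1+E_Xv_1+\cdots,\qquad l_1^X=\tilde X^{\top}v_1+F_Xu_1+\cdots,$$

where the omitted terms involve neither $u_1$ nor $v_1$. This assigns a matrix to $X$.

In the tests (8) with $(i,j)=(1,1),(1,2),(2,1)$, inspect the terms bilinear in $(v_1,u_1)$, $(v_1,v_2)$ and $(u_1,u_2)$, respectively. They show that all entries of $X-\tilde X$, $E_X$ and $F_X$ are smaller than $\gamma'$ in absolute value.

In the product test of (9), the term bilinear in $(v_1,u_1)$ has matrix $Z-\tilde XY-E_Y^{\top}F_X$. Its entries are also smaller than $\gamma'$ in absolute value, so $Z=XY$ holds to accuracy $\gamma$. The corresponding matrices for constants, sums and links are $Z-Z_0$, $Z-\sum X_i$ and $\tilde Y-X$. These equations therefore hold to accuracy $\gamma$ as well.

Lemma 3(b) now gives $2\rho+2\rho'\ge B_0$, so $\rho'\ge19B_0/40$. The exponent of $\zeta$ in (11) is at least $11B_0/160$. Since $B_0\le d$, the term $e^{-d^2}$ is negligible, and the lemma follows. ∎

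### 4.3 Proofs of Theorems 2 and 3

We may assume that $a+\eta<1$. Choose $\alpha$ so that $(1-\alpha)/(1-\alpha/2)=a+\eta/2$. Then $1/(1-\alpha/2)=2-a-\eta/2$. The dimension $d=8pLB$ lies between $\Omega(n^{1-\alpha/2})$ and $O(n^{1-\alpha/2+4/k})$. For sufficiently large $k$, it follows that

$$B_0\ge d^{a+\eta/4},\qquad n\ge d^{2-a-3\eta/4}. \tag{12}$$

Deciding the gap formula in time $\exp(O(d^{2-a-\eta}))$ would thus contradict Assumption 1. It remains to establish the stated gaps.

Take $\xi=(x,w/\Lambda)$ as the simulation input, and let $\kappa=d^C$ with $C$ sufficiently large. The coefficients of the tests may be rounded to $O(\log d)$ bits, since all estimates allow a constant-factor change in the tolerance.

Suppose that the formula is satisfiable. For independent standard normal vectors $x$ and $z$, put

$$\xi^\circ=\big(x,\ K_0x/\Lambda+2\kappa^{-1/2}z\big).$$

Its covariance matrix satisfies $2\kappa^{-1}I\preccurlyeq\Sigma^\circ\preccurlyeq(1+d^{-2})I$. Whenever $|x|,|z|\le d$, the point $\xi^\circ$ and its multiples by factors in $[0,1]$ lie in $\mathcal E$.

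*Proof of Theorem 2.* In the satisfiable case, $\Sigma^\circ/2$ belongs to $\mathscr S_0$ and gives $\mathcal E$ probability $1-o(1)$. In the unsatisfiable case, Lemma 4 and (12) give $g^*\le\exp(-d^a)$. ∎

*Proof of Theorem 3.* In $\mathscr S_1$, the probes may be nearly degenerate. We penalize this by adding a condition on $|x|$.

For $\Sigma\in\mathscr S_1$, let $\lambda_1,\dots,\lambda_D$ be the eigenvalues of the covariance matrix of $x$, and put $\Delta=\sum_i(1-\lambda_i)$. We have $\lambda^{-1/2}\le\kappa^{1-\lambda}$ on $[\kappa^{-1},1]$, as one checks separately for $\lambda\le1/2$ and $\lambda\ge1/2$. Hence the density of $x$ is at most $\kappa^\Delta$ times the standard normal density. In the satisfiable case we use $\Sigma^\circ/(1+d^{-2})\in\mathscr S_1$.

For (a), use the event $\mathcal E'=\mathcal E\cap\{|x|^2\ge2D\}$, and put $v_0=(2/e)^{D/2}$. By Stirling's formula, a $\chi^2_D$ variable lies in $[2D+1,2D+2]$ with probability $\Omega(v_0/\sqrt D)$. So in the satisfiable case $g^*\ge v:=v_0/d\ge e^{-d}$.

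In the unsatisfiable case we have two bounds. First, Markov's inequality gives

$$\Pr(\mathcal E')\le e^{-D/2}\,\mathrm E\,e^{|x|^2/4}=v_0\prod_i(2-\lambda_i)^{-1/2}\le v_0\,2^{-\Delta/2}.$$

Second, on $\{|x|^2\ge2D\}$ the standard normal density is at most $v_0$ times the density of $N(0,2I)$. Keep the conditional law of $w$ given $x$, and apply Lemma 4 with $\sigma^2=2$. This gives

$$\Pr(\mathcal E')\le v_0\,\kappa^\Delta\zeta^{B_0/80}.$$

Use the first bound if $\Delta\ge B_0/(160C)$, and the second otherwise. In both cases $\Pr(\mathcal E')\le v_0e^{-\Omega(B_0)}\le v\exp(-d^a)$, by (12).

For (b), carry out the construction with $a=1/2$, and use the event $\mathcal E\cap\{|x|^2\ge D-10\sqrt D\}$. In the satisfiable case, Chebyshev's inequality shows that its probability is at least $0.9$.

In the unsatisfiable case, suppose first that $\Delta<B_0/(160C)$. Then the probability is at most $\kappa^\Delta\zeta^{B_0/80}=o(1)$. Otherwise, $\Delta/\sqrt D\to\infty$ by (12). Since $|x|^2$ has mean $D-\Delta$ and variance at most $2D$, the probability is again $o(1)$. ∎

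Under Assumption 1 and for polynomial $\kappa$, Theorems 1 and 2 identify $2-a$ as the exact exponent for separating likely events from events of probability at most $\exp(-d^a)$. For the matrix interval, Theorem 3(a) is tight at both ends. Exhaustive search gives a constant factor in time $\exp(O(d^2\log d))$. At the other end, the bound $g(0,\Sigma)\le\kappa^{d/2}g(0,I)$ gives a factor $\exp(O(d\log d))$ with no search.

These results are asymptotic, and they do not affect the numerical findings for the eight-parameter DICE model. The lower bounds do not cover intervals of constant ratio, such as the ratio two used in that study, or sets that only bound the variances from above. For constant additive error over $\mathscr S_1$, we have shown only that the exponent lies between $3/2$ and $2$.

## REFERENCES

Aaronson, S., R. Impagliazzo, and D. Moshkovitz. 2014. AM with multiple Merlins. *Proceedings of the 29th Conference on Computational Complexity*.

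Arora, S., D. Karger, and M. Karpinski. 1999. Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences*, 58:193-210.

Arulandu, A., S. Chen, Z. Chen, J. Li, and E. Ma. 2026. Finding Gaussian structure in bosonic states. arXiv:2610.06810.

Beneš, V. E. 1965. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, New York.

Bini, D. 1980. Relations between exact and approximate bilinear algorithms. Applications. *Calcolo*, 17:87-97.

Briët, J., O. Regev, and R. Saket. 2017. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 13(15).

Carbery, A. and J. Wright. 2001. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8:233-248.

Diakonikolas, I., D. M. Kane, V. Kontonis, C. Tzamos, and N. Zarifis. 2023. Agnostically learning multi-index models with queries. arXiv:2312.16616.

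Dinur, I. 2007. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), Article 12.

Freivalds, R. 1979. Fast probabilistic algorithms. *Mathematical Foundations of Computer Science*, 57-69.

Ghosh, S. and H. Lam. 2019. Robust analysis in stochastic simulation: Computation and performance guarantees. *Operations Research*, 67:232-249.

Goreinov, S. A. and E. E. Tyrtyshnikov. 2001. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, 280:47-51.

Hu, Z., J. Cao, and L. J. Hong. 2010. Robust simulation of environmental policies using the DICE model. *Proceedings of the 2010 Winter Simulation Conference*.

Kulis, B., M. A. Sustik, and I. S. Dhillon. 2009. Low-rank kernel learning with Bregman matrix divergences. *Journal of Machine Learning Research*, 10:341-376.

Manurangsi, P. and P. Raghavendra. 2017. A birthday repetition theorem and complexity of approximating dense CSPs. *Proceedings of the 44th International Colloquium on Automata, Languages, and Programming*.

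MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. 2026. ETH is dead, long live SH. arXiv:2611.02650.

Papadimitriou, C. H. and M. Yannakakis. 1991. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43:425-440.

Shi, L., Z. Hu, and Y. Zhong. 2024. Input parameter uncertainty quantification with robust simulation and ranking and selection. *Proceedings of the 2024 Winter Simulation Conference*.

Strassen, V. 1987. Relative bilinear complexity and matrix multiplication. *Journal für die reine und angewandte Mathematik*, 375/376:406-443.

Yi, Z., C. Pan, G. Shi, and G. Qu. 2026. Global convergence of sampling-based nonconvex optimization through diffusion-style smoothing. arXiv:2605.16520.
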